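\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathcal{R}}

\title{Query-Optimal Learning of Strings with Small Attractors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A string $S$ of length at most $n$, over a known alphabet of size $2\le\sigma\le n$, is hidden behind an oracle that reports whether a given string occurs in it. Fici, Prezza and Venturini showed that $S$ can be reconstructed efficiently with $O(\sigma g\log n)$ queries, where $g$ is the size of its smallest straight-line program. They asked for a bound in terms of the number $z$ of LZ77 phrases with overlaps, and for the removal of logarithmic factors. We give a deterministic algorithm that asks $O(Q)$ queries, where $Q=\sigma\gamma\log_\sigma n$ and $\gamma\le z=O(g)$ is the size of a smallest string attractor of $S$. It knows neither $n$ nor $\gamma$. If a query is submitted in constant time, it runs in $O(n\log n+Q\log^2 n)$ time and linear space. The number of queries is optimal in the following sense: whenever $\sigma\le h\le n/(5\log_\sigma n)$, every deterministic algorithm needs $\Omega(\sigma h\log_\sigma n)$ queries on some string of length at most $n$ with $\gamma\le h$.
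\end{abstract}

\section{Introduction}

Recovering a string from information on its substrings is a classical problem, originally motivated by DNA sequencing. We study it in the model of Skiena and Sundaram~\cite{SS95}. An oracle holds a string $S$ and tells us whether a string of our choice occurs in $S$. Each query may depend on the earlier answers, and the goal is to determine $S$ with few queries.

For strings of length $n$ over $\sigma$ letters, the worst-case complexity is $\Theta(\sigma n)$~\cite{SS95}. Later work improved the lower-order terms, on average~\cite{ITT18} and in the worst case~\cite{RR23}, and gave much smaller bounds for periodic strings~\cite{AAGM20}.

Fici, Prezza and Venturini~\cite{FPV21} related the problem to data compression. For binary strings, they showed that a compressor yields an exponential-time algorithm whose number of queries is proportional to the compressed size in bits. Their efficient algorithm learns one LZ77 phrase at a time and asks
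\[
O(\sigma g\log n)\subseteq O\big(\sigma z_{no}\log(n/z_{no})\log n\big)
\]
queries, where $g$ is the size of a smallest straight-line program and $z_{no}$ is the number of LZ77 phrases without overlaps. They also derived a worst-case lower bound of $\Omega(\sigma z_{no}\log_\sigma n)$ from the bound for unrestricted strings. They left open whether the gap can be narrowed, and whether $z_{no}$ can be replaced by the number $z$ of phrases with overlaps. We know of no later improvement of their upper bound.

The closest recent results concern prediction. Kosoy~\cite{Kos26} predicts a string with $O(z\log n)$ mistakes, and Avnery~\cite{Avn26} gives fast implementations of her predictor. A predictor, however, starts at the first letter and sees every letter for free. A reconstruction algorithm starts at an unknown position and must pay to locate its mistakes.

\subsection{An approach based on string attractors}

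We measure compressibility by the size $\gamma$ of a smallest string attractor~\cite{KP18}, which satisfies $\gamma\le z\le z_{no}=O(g)$. Our main result, Theorem~\ref{thm:main}, is that for $2\le\sigma\le n$ a deterministic algorithm reconstructs $S$ with
\[
O(\sigma\gamma\log_\sigma n)\subseteq O(\sigma z\log_\sigma n)
\]
queries. This answers both questions of~\cite{FPV21} and improves their bound by a factor $(g/\gamma)\log\sigma$. On Fibonacci words, for instance, $\gamma=2$~\cite{MRRRS21} and $g=\Theta(\log n)$, so the bound drops from $O(\log^2 n)$ to $O(\log n)$. Theorem~\ref{thm:lb} gives a matching lower bound for deterministic algorithms, for every bound on $\gamma$ between $\sigma$ and $n/(5\log_\sigma n)$.

As in~\cite{FPV21}, we charge constant time and space for submitting a query. Each of our queries is described by $O(1)$ words relative to the text already learned. The algorithm then takes linear space and $O(n\log n+Q\log^2 n)$ time, where $Q=\sigma\gamma\log_\sigma n$. The algorithm of~\cite{FPV21} has no such $\log^2 n$ factor on its query term.

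A string can have $\Theta(\gamma\log n)$ phrases, so on a binary alphabet we can afford only a constant number of queries per phrase on average. We therefore search only among the known continuations of a suitable suffix of the text learned so far, and only to a limited precision. Choosing the source of a copy by its context is an old idea in practical compression, used for example in Buyanovsky's associative coder (see~\cite{Lam99}). To prove that it works, we extend the usual count of equal-length blocks near first occurrences (see~\cite{KNP23}) to blocks defined by any property that is inherited by superstrings. We apply this count to the property of having few continuations.

By the duality in~\cite{FPV21}, for constant $\sigma$ the oracle's answers encode $S$ in $O(\gamma\log n)$ bits. The existence of such an encoding is listed as open in~\cite{SB26}, and our proof does not assume one.

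\subsection{Preliminary definitions}

Throughout, $S$ is a nonempty string of length at most $n$ over $\Sigma=\{1,\dots,\sigma\}$, with $2\le\sigma\le n$. Logarithms without a subscript are binary. We use a word RAM with words of $\Theta(\log n)$ bits. The reverse of a string $x$ is $x^R$, and $\varepsilon$ is the empty string.

An \emph{attractor} of $S$ is a set of positions such that every nonempty substring of $S$ has an occurrence containing one of them. The smallest size $\gamma$ of an attractor is the same for $S$ and $S^R$.

An interval $[i,j]$ of a string $T$ is \emph{new} if $T[i..j]$ has no occurrence in $T$ ending before $j$. An interval that contains a new interval is new. The \emph{LZ77 factorization} $T=Z_1\cdots Z_z$ is built from left to right. Each phrase is the longest nonempty prefix of the remaining text that is not new, or a single \emph{fresh} letter if there is no such prefix. We write $\ell_s=|Z_s|$, $b_s=\ell_1+\dots+\ell_s$ and $b_0=0$. For $s<z$, the \emph{core} of $Z_s$ is the interval $[b_{s-1}+1,b_s+1]$, which is new. The factorization of a prefix of $T$ is obtained by truncating that of $T$.

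We use the periodicity lemma~\cite{FW65}: a string of length at least $p+p'$ with periods $p$ and $p'$ has period $\gcd(p,p')$.

\section{A lower bound for compressible strings}\label{sec:lb}

We first determine the number of queries to aim for. The algorithm of Section~\ref{sec:algo} does not depend on this section.

\begin{theorem}\label{thm:lb}
Let $2\le\sigma\le n$, and let $h$ be an integer with $\sigma\le h\le n/(5\log_\sigma n)$. A deterministic algorithm that reconstructs all strings over $\Sigma$ of length at most $n$ with $\gamma\le h$ asks $\Omega(\sigma h\log_\sigma n)$ queries on one of them.
\end{theorem}

\begin{proof}
We rename letters freely and distinguish three cases.

\medskip\noindent\emph{Case 1: $\sigma<16$.}
Let $m=\lfloor h/2\rfloor$. At least $(n/h)^m$ strings $0^{l_1}1\cdots0^{l_m}1$ with all $l_i\ge1$ have length at most $n$. The first positions of their runs form an attractor. Since answers are binary, $\Omega(h\log(n/h))$ queries are needed.

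If $h\ge4$, consider also all binary strings of length $mt\le n$, where $t=\lfloor\log(h/2)\rfloor$. The multiples of $t$, together with one position for each distinct substring shorter than $t$, form an attractor of size at most $h$. So $\Omega(h\log h)$ queries are needed. The larger of the two bounds is $\Omega(h\log n)$.

\medskip
For $\sigma\ge16$, let $\tau=\lfloor\sigma/8\rfloor$, so that $2\le\tau$ and $\sigma\le\tau^5$. Call the letters $1,\dots,\tau$ \emph{digits}. We will describe $S$ by independent hidden choices and simulate each query by elementary tests on them. The adversary answers a test negatively whenever this is consistent with its earlier answers, and we count its negative answers. Bastide and Groenland~\cite{BG23} use this kind of accounting for distance queries in graphs.

\medskip\noindent\emph{Case 2: $\sigma\ge16$ and $h\le n^{1/24}$.}
Let $m=\lfloor h/4\rfloor$, $e=\lceil\log_\tau m\rceil$ and $d=\lfloor\frac12\log_\sigma n\rfloor$. Then $e\le6\log_\sigma h\le\frac14\log_\sigma n$. Since $\log_\sigma n\ge24$, we get $d-e\ge\frac15\log_\sigma n$. For digits $a$ define
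\[
Y_0=0,\qquad X_j(a)=a\,Y_j\,(a+1)\,Y_j\cdots\tau\,Y_j,\qquad Y_{j+1}=Y_jX_j(1).
\]

The string $Y_d$ has an attractor of size at most $2\tau$. Take its $\tau$ top-level digits. For each $a<\tau$, add the position reached by descending, at every level, into the copy that lies between the digits $a$ and $a+1$. The added positions cover the substring $0$. Any other substring has an occurrence in some $Y_{j+1}$ that contains a top-level digit. If it contains exactly one, say $a$, it occurs in $Y_jaY_j$ across $a$, and hence across the top-level $a$ of $Y_d$. If it contains $a$ and $a+1$, it occurs across the position added for $a$.

By induction, every string $X_0(a_0)\cdots X_{d-1}(a_{d-1})$ is a suffix of $Y_d$. Let $u_1,\dots,u_m$ be strings of this form. The first $e$ digits $a_j$ of $u_i$ are fixed and encode $i$, and the other $d-e$ are hidden. Put $p_i=u_iu_i^R$ and
\[
S=Y_dY_d^R\,\#\,p_1\,\#\cdots\#\,p_m\,\#.
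\]
We have $|S|\le4(m+1)(\tau+1)^d\le2h\sqrt n\le n$. The attractors of $Y_d$ and $Y_d^R$, one position at their junction, and the separators give $\gamma\le4\tau+m+2\le h$.

A query without $\#$ occurs in $S$ exactly when it occurs in $Y_dY_d^R$. The answer to a query $v_0\#v_1\#\cdots\#v_t$ is determined once we know which of
\[
v_1\#,\ \dots,\ v_{t-1}\#,\ v_0^R,\ v_t
\]
are prefixes of which $p_i\#$. For each string $v$ in this list, the outcome depends on hidden digits for at most one $i$: the one whose fixed part is a prefix of $v$. Since $X_j(a)$ begins with $a$, we can decide it by scanning $v$ with tests ``is the $j$th digit of $u_i$ equal to $a$?'', stopping at the first failure. Process the list in order. If a test fails on a string ending in $\#$, the query is negative and we stop. So each query causes at most two failed tests.

Different digits give different strings, and a digit is determined only after $\tau-1$ failed tests. Hence at least $m(d-e)(\tau-1)/2=\Omega(\sigma h\log_\sigma n)$ queries are needed.

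\medskip\noindent\emph{Case 3: $\sigma\ge16$ and $h>n^{1/24}$.}
Let $e=\lfloor\log_\tau(h/8)\rfloor\ge1$, $c=\lfloor h/(8\tau^e)\rfloor<\tau$ and $m=c\tau^e\in[h/16,h/8]$. From $h<\sigma^{e+1}$ we get $e=\Omega(\log_\sigma n)$. Besides the digits, we use $c$ \emph{markers} $A$, a barred copy $\bar A$ of each, and separators $\#$ and $\$$. The \emph{mirror image} of a string is its reverse with each $A$ and $\bar A$ exchanged.

For every string $v$ made of one marker and $e-1$ digits, choose a hidden permutation $\pi_v$ of the digits. For a marker $A$ and a string $x$ of $e$ digits, define $y=y_1\cdots y_e$ by
\[
y_j=\pi_v(x_j),\qquad\text{where }v=x_{j+1}\cdots x_e\,A\,y_1\cdots y_{j-1}.
\]
Call $x_{j+1}\cdots x_eAy_1\cdots y_j$ the $j$th \emph{window} of $xAy$, for $0\le j\le e$. By induction on $j$, each string of this shape is the $j$th window for exactly one $x$.

Let $S$ list the $m$ \emph{segments} $xAy\,\#\,y^R\bar Ax^R$ in a fixed order of the pairs $(A,x)$, with $\$$ between them and at both ends. Then $|S|=m(4e+4)+1\le eh+1\le n$. The non-digits and the first position of each $x$ form an attractor of size $5m+1\le h$. Different permutations give different strings.

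The tests of a query are the assertions $\pi_v(a)=b$, one for each substring $avb$ of the query or of its mirror image with $a,b$ digits and $v$ as above. We run them until one fails, in which case the query is negative. We claim that if two choices $\pi,\pi'$ pass all the tests and the query occurs under $\pi$, then it occurs under $\pi'$.
\begin{itemize}
\item Suppose the query contains $\$$. Its occurrence meets each segment in a prefix or a suffix, and these cases are symmetric. A prefix that contains a copy of $y_j$ contains $xAy_1\cdots y_j$, so the tests force the same $y_j$ under $\pi'$. The query thus occurs at the same position.
\item Otherwise the occurrence lies in one segment. By symmetry, assume that its part $u$ inside $xAy$ is at least as long as its part to the right of $\#$. Some window contains $u$ or is a prefix of $u$. Under $\pi'$ this window appears at the same offset in some segment, and the tests force the rest of $u$. The remainder of the query follows because each segment is its own mirror image.
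\end{itemize}
So the tests determine the answer, and each query causes at most one failed test.

The adversary's positive answers exclude nothing. Hence the candidates for $\pi_v$ are exactly the permutations avoiding the refuted pairs $(a,b)$. When only one is left, one of $(a,\pi_v(a'))$ and $(a',\pi_v(a))$ has been refuted for all $a\ne a'$, since otherwise the two values could be swapped. The number of queries is therefore at least $ec\tau^{e-1}\binom\tau2=em(\tau-1)/2=\Omega(\sigma h\log_\sigma n)$.
\end{proof}

\section{A query-optimal algorithm for the reconstruction}\label{sec:algo}

This section is devoted to the matching upper bound.

\begin{theorem}\label{thm:main}
Let $S$ be a string of length at most $n$ over $\Sigma=\{1,\dots,\sigma\}$, where $2\le\sigma\le n$, and let $Q=\sigma\gamma\log_\sigma n$. A deterministic algorithm that knows only $\sigma$ reconstructs $S$ with $O(Q)$ substring queries. If a query is submitted in constant time, it runs in $O(n\log n+Q\log^2n)$ time and $O(n)$ words of space.
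\end{theorem}

We first describe a procedure that extends a known substring of $S$ to the right as far as possible. We then bound its cost, apply it in both directions, and implement it.

\paragraph*{Searching in a weighted trie}
For $d\ge1$ let $\omega(d)=16^{-\lfloor\log d\rfloor}$. This function is non-increasing, $\omega(d)\ge d^{-4}$, and $\sum_{K\le d<2K}\omega(d)=K^{-3}$ for $K=1,2,4,\dots$.

The \emph{open trie} of a string $P$ is the trie of all its substrings, with an infinite path of \emph{dummy} nodes attached to each leaf. A node at depth $d\ge1$ has weight $\omega(d)$. Let $N_P(x,d)$ be the number of descendants of $x$ at depth $d>|x|$, which is zero if $x$ does not occur in $P$. Equivalently, $N_P(x,d)$ is the largest size of a prefix-free set of substrings of $P$ that start with $x$ and have length at most $d$. The weight below $x$ is
\[
W_P(x)=\sum_{d>|x|}\omega(d)\,N_P(x,d).
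\]

\begin{lemma}\label{lem:mono}
If $x$ is a substring of $x'$, then $W_P(x')\le W_P(x)\le2|P|$. If $P$ is a prefix of $T$, then $W_P(x)\le W_T(x)$.
\end{lemma}
\begin{proof}
Let $a$ be a letter. The descendants of $xa$ are descendants of $x$, so $W_P(xa)\le W_P(x)$. Deleting first letters gives $N_P(ax,d+1)\le N_P(x,d)$, so $W_P(ax)\le W_P(x)$. Moreover, $N_P(x,d)\le|P|$ and $\sum_d\omega(d)=8/7$. Finally, a prefix-free set of substrings of $P$ is also one for $T$.
\end{proof}

The next lemma is a weighted version, with early stopping, of the centroid search of Emamjomeh-Zadeh, Kempe and Singhal~\cite{EKS16}.

\begin{lemma}\label{lem:search}
Consider a rooted tree, possibly infinite, with at most $\sigma$ children per node, whose non-root nodes have total weight at most $\theta$. An unknown set of \emph{positive} nodes contains the root and is closed under taking ancestors. For $0<\eta\le\theta/2$, we can find with $O(\frac{\sigma}{\log\sigma}\log\frac\theta\eta)$ membership tests a positive node such that every downward path of positive nodes strictly below it has weight at most $\eta$.
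\end{lemma}
\begin{proof}
We keep a positive node $v$, initially the root, and delete only subtrees known to be negative. Let $M$ be the remaining weight strictly below $v$. If $M\le\eta$, return $v$. Otherwise, the nodes strictly below $v$ whose subtrees weigh more than $M/2$ form a finite path. Let $u$ be its lowest node, or $u=v$ if the path is empty, and test $u$.

If $u$ is negative, delete its subtree. If it is positive, test those children of $u$ whose subtrees weigh more than $\eta$, from the heaviest to the lightest, and move $v$ to the first positive one. If there is none, return $u$, which has the required property.

Suppose an iteration tests $t$ children, and let $t^*=\max(2,t)$. As $t^*\le\sigma$, the iteration makes $O(\frac\sigma{\log\sigma}\log t^*)$ tests. Unless it returns, it divides $M$ by at least $t^*$. So the product of the values $t^*$ over all iterations but the last is at most $\theta/\eta$. The last iteration also has $t^*\le\theta/\eta$. This proves the lemma, and shows that there are $O(\log(\theta/\eta))$ iterations.
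\end{proof}

\paragraph*{Extending to the right}
The procedure keeps a nonempty substring $P$ of $S$, its LZ77 factorization, and a parameter $D$ that starts at $2$. It works in \emph{rounds}. At the start of a round, let $k$ be the length of the next-to-last phrase of $P$, or $1$ if $P$ has a single phrase. The round has three steps.
\begin{enumerate}
\item \emph{Context step.} Let $x$ be the shortest suffix of $P$, possibly empty, with $W_P(x)\le D/k^3$. Skip the step if there is none. In the subtree of $x$ in the open trie, call a node $xy$ positive if $Py$ occurs in $S$. Dummy nodes are negative. Apply Lemma~\ref{lem:search} with $\theta=D/k^3$ and $\eta=1/(Dk^3)$. If it returns $xy$, append $y$ to $P$.
\item \emph{Period step.} Let $Y$ be the infinite string that continues the last phrase of $P$ with the smallest period of that phrase. By binary search, find the largest $t\in[0,D^2]$ such that $P\cdot Y[1..t\lceil k/D\rceil]$ occurs in $S$, and append these letters.
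\item \emph{Letter step.} This step is run only if $D\ge\sigma$. Query $Pa$ for all $a\in\Sigma$ and append a letter that succeeds. If none does, halt.
\end{enumerate}
If the round has increased the number of phrases of $P$, reset $D$ to $2$. Otherwise replace $D$ by $D^2$.

A round asks $O(\frac\sigma{\log\sigma}\log D)$ queries, and we call $\log D$ its \emph{cost}. The procedure halts, since $D$ grows as long as $P$ stays unchanged.

From now on, $T$ is the final value of $P$, and $z$, $Z_s$, $\ell_s$ and $b_s$ refer to $T$. Every intermediate value of $P$ is a prefix of $T$, and every prefix of $T$ occurs in $S$. \emph{Phase} $s$ consists of the rounds, possibly none, that start with $b_{s-1}<|P|\le b_s$. Let $c_s$ be their total cost. We will show that $\sum_sc_s=O(\gamma\log n)$.

\paragraph*{Blocks and first occurrences}
Call a set $\R$ of nonempty strings \emph{closed} if it contains all superstrings of its members. The \emph{$\R$-blocks} of a string are obtained by repeatedly cutting off the shortest prefix that belongs to $\R$. A nonempty remainder with no such prefix forms the last block. So every block except perhaps the last is in $\R$, and a block without its last letter has no substring in $\R$.

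Let $B_1,\dots,B_m$ be the $\R$-blocks of $T$. The block $B_j$ is \emph{good} if $4\le j\le m-4$ and $B_{j-2}\cdots B_{j+2}$ occurs in $B_1\cdots B_{j-3}$. Otherwise it is \emph{bad}. The following lemma is our only use of the attractor.

\begin{lemma}\label{lem:blocks}
For every closed set $\R$, the string $T$ has $O(\gamma)$ bad $\R$-blocks. The constant does not depend on $\R$.
\end{lemma}
\begin{proof}
Call the $\R$-blocks of $S$ \emph{cells}. For $i<m$, an occurrence of $B_i$ in $S$ contains the last position of some cell, because $B_i\in\R$. It contains at most two such positions: with three, $B_i$ without its last letter would contain a cell that belongs to $\R$.

For $4\le j\le m-4$, fix an occurrence of $B_{j-3}\cdots B_{j+3}$ in $S$ that contains a position of a smallest attractor. It meets at most $15$ cells. The \emph{signature} of $j$ is the pair of cells that contain, in this occurrence, the first letter of $B_{j-2}$ and the last letter of $B_{j+2}$. There are $O(\gamma)$ possible signatures.

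Both $B_{j-3}$ and $B_{j+3}$ contain the end of a cell. So the occurrence entirely covers the two cells of the signature and everything between them. If $j'$ has the same signature as $j$, it follows that $B_{j'-2}\cdots B_{j'+2}$ occurs in $B_{j-3}\cdots B_{j+3}$. For $j'\ge j+6$ this makes $B_{j'}$ good. Hence at most six bad blocks share a signature. At most seven blocks have no signature.
\end{proof}

Take for $\R$ the strings of length at least $K$, for an integer $K\ge1$. An interval of length at most $K$ that meets a good block $B_j$ lies in $B_{j-1}B_jB_{j+1}$, so it is not new. Therefore
\begin{equation}\label{eq:cover}
\text{$O(\gamma)$ intervals of length at most $K$ cover all new intervals of length at most $K$.}
\end{equation}

\begin{lemma}\label{lem:lengths}
We have $z+\sum_{s<z}|\log(\ell_{s+1}/\ell_s)|=O(\gamma\log n)$.
\end{lemma}
\begin{proof}
Fix a power of two $1\le K\le2n$, and call a phrase short if its length is less than $K$. Every short phrase except $Z_z$ has a core of length at most $K$, so it is covered by the intervals of~\eqref{eq:cover}. Thus $O(\gamma)$ phrases have length in $[K/2,K)$. Also, each of these intervals meets or is adjacent to $O(1)$ phrases that are not short. So there are $O(\gamma)$ pairs of consecutive phrases of which exactly one is short. Now sum over $K$, noting that exactly one of $Z_s,Z_{s+1}$ is short for at least $|\log(\ell_{s+1}/\ell_s)|-1$ values of $K$.
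\end{proof}

For $1<s<z$, let $U_s=Z_{s-1}Z_sZ_{s+1}$ and $\mu_s=\min(\ell_{s-1},\ell_{s+1})$. The next lemma says that these strings have few continuations on average.

\begin{lemma}\label{lem:weights}
We have $\sum_{1<s<z}\mu_s^3\,W_T(U_s)=O(\gamma\log n)$.
\end{lemma}
\begin{proof}
Group the terms $\mu_s^3\,\omega(d)N_T(U_s,d)$ by the powers of two $M,K$ with $M\le\mu_s<2M$ and $K\le d<2K$. As $d>|U_s|$, we have $K\ge M$.

Fix a group. Consider the pairs $(s,i)$ such that $M\le\mu_s<2M$, $|U_s|<2K$, the string $U_s$ occurs at position $i$ of $T$, and a new interval shorter than $2K$ starts at $i$. The leftmost occurrences of the members of a prefix-free set start at distinct positions. Hence $N_T(U_s,d)$ is at most the number of pairs with first component $s$.

In the occurrence of $U_s$ at $i$, the copy of the core of $Z_s$ is $[\alpha,\beta]$, where $\alpha=i+\ell_{s-1}$ and $\beta=\alpha+\ell_s$. Label the pair $(s,i)$ with $(\lfloor\alpha/M\rfloor,\lfloor\beta/M\rfloor)$. By~\eqref{eq:cover}, there are $O(\gamma(K/M)^2)$ possible labels.

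We claim that distinct pairs $(s,i)$ and $(s',i')$ have distinct labels. Assume that $s<s'$, or that $s=s'$ and $i'<i$. The occurrence of $U_s$ at $i$ contains $[\alpha-M,\beta+M-1]$. If the labels agree, it therefore contains $[\alpha',\beta']$. Transfer this interval to the occurrence of $U_s$ in the factorization. We obtain a copy of the core of $Z_{s'}$ that ends at or before $b_{s+1}\le b_{s'}$ in the first case, and at $b_s+1-(i-i')$ in the second. Both are impossible, because that core is new.

So the group contributes $O(\gamma(K/M)^2\cdot M^3\cdot K^{-3})=O(\gamma M/K)$. The sum over $K\ge M$ is $O(\gamma)$, and $M$ takes $O(\log n)$ values.
\end{proof}

\paragraph*{The cost of one phase}
We begin with the progress made by single steps.

\begin{lemma}\label{lem:context}
Suppose that a context step starts with $P=T[1..i]$. Let $a-1\le i\le e$ be such that $W_T(T[a..i])\le D/k^3$ and $T[a..e]$ occurs in $P$. Then the step ends with $|P|\ge e-(e-a+1)^4/(Dk^3)$.
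\end{lemma}
\begin{proof}
By Lemma~\ref{lem:mono}, the suffix $x$ chosen by the step exists and is a suffix of $T[a..i]$. Let the step end with $|P|=i'$, and assume $i'<e$. The nodes $x\,T[i+1..j]$ for $i'<j\le e$ form a path of positive nodes below the returned node. Each weighs at least $(e-a+1)^{-4}$, and together they weigh at most $1/(Dk^3)$.
\end{proof}

\begin{lemma}\label{lem:period}
Suppose that $Z_s$ also occurs $p\ge1$ positions earlier. Let $P=T[1..i]$ with $b_{s-1}<i\le b_s$.
\begin{enumerate}
\item[(a)] The string $T[b_{s-1}+1..\min(b_s,i+p)]$ occurs in $P$.
\item[(b)] If $i-b_{s-1}\ge2p$ and $Dk\ge\ell_s$, a period step that starts from $P$ ends with $|P|\ge b_s-k/D$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), shift the string $p$ positions to the left. For (b), the last phrase of $P$ has period $p$ and length at least $2p$. Its smallest period $p'$ divides $p$ by the periodicity lemma. Since $Z_s$ has period $p$, it also has period $p'$. So $Y$ agrees with the rest of $Z_s$, and the value $t=\lfloor(b_s-i)/\lceil k/D\rceil\rfloor\le D^2$ succeeds. It leaves at most $\lceil k/D\rceil-1<k/D$ letters of $Z_s$.
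\end{proof}

Within a phase, the cost doubles from one round to the next. So if only $O(1)$ rounds of phase $s$ have $D\ge D^*$, where $D^*\ge2$, then $c_s=O(\log D^*)$. We use this twice. In both proofs we may assume $|P|\le b_s$, since otherwise the current round is the last of the phase.

\begin{lemma}\label{lem:crude}
Every phase has cost $O(\log n)$.
\end{lemma}
\begin{proof}
Consider rounds with $D\ge2n^4$. They include the letter step, which ends the phase once $|P|=b_s$. This settles the case of a fresh letter. Otherwise let $p$ be as in Lemma~\ref{lem:period}. Since $W_T(\varepsilon)\le2n\le D/k^3$, Lemma~\ref{lem:context} applies with $a=i+1$ and $e=\min(b_s,i+p)$, and its error term is less than $1$. After two context steps we thus have $|P|=b_s$ or $|P|-b_{s-1}\ge2p$. The next period step then leaves $|P|=b_s$. So the phase has at most two such rounds.
\end{proof}

For a real $r>0$, define
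\[
\R_r=\{x\ne\varepsilon:\ |x|\ge r\ \text{ and }\ W_T(x)\le r^{-3}\}.
\]
This set is closed by Lemma~\ref{lem:mono}. It is used only in the analysis. For $1<s<z$, let $L_s=2\ell_{s-1}+\ell_s$.

\begin{lemma}\label{lem:fine}
Let $1<s<z$ and $0<r\le\ell_{s-1}$. If the positions $b_{s-1}$ and $b_s$ both lie in good $\R_r$-blocks, then $c_s=O(\log(L_s/r))$.
\end{lemma}
\begin{proof}
In this phase $k=\ell_{s-1}$. We show that it has at most six rounds with $D\ge4(L_s/r)^4$. Since $r\le k\le L_s$, such rounds satisfy
\[
D/k^3\ge r^{-3},\qquad L_s^4/(Dk^3)\le r/4,\qquad k/D\le r/4,\qquad Dk\ge\ell_s.
\]
We need two facts about a context step of such a round, starting with $|P|=i$.

\begin{enumerate}
\item[(i)] \emph{If $T[a..i]\in\R_r$, $i\le e\le b_s+\lceil r\rceil$ and $T[a..e]$ occurs in $P$, then the step ends with $|P|\ge e-r/4$.}

We may assume $e>i$. Then $[a,e]$ is not new, so it does not contain the core of $Z_{s-1}$. Hence $a>b_{s-2}+1$ and $e-a+1\le L_s$, and Lemma~\ref{lem:context} applies.

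\item[(ii)] \emph{If $B_j$ is good, $i$ lies in $B_{j-1}B_jB_{j+1}$ and $B_{j+1}$ ends at position $f$, then the step ends with $|P|>\min(f,b_s)$.}

Let $a$ be the first position of $B_{j-2}$ and let $e=\min(f,b_s)+\lceil r\rceil$. The string $T[a..i]$ contains $B_{j-2}$, so it is in $\R_r$. As $|B_{j+2}|\ge\lceil r\rceil$, the string $T[a..e]$ is a prefix of $B_{j-2}\cdots B_{j+2}$, so it occurs in $P$. Now use (i).
\end{enumerate}

Let $B_j$ contain $b_{s-1}$. After the first round, $P$ extends beyond $B_{j+1}$, either because it already did or by (ii). From then on, $w=T[b_{s-1}+1..|P|]$ contains $B_{j+1}$. So $w\in\R_r$, and in particular $|w|\ge r$.

The phrase $Z_s$ is not a fresh letter, because $b_s$ lies in a good block. Let $p$ be as in Lemma~\ref{lem:period}. By (i) and Lemma~\ref{lem:period}(a), each further context step either ends with $|P|\ge b_s-r/4$ or gains at least $p-r/4$ letters. If $p\le r/2$, we already have $|w|\ge2p$. If $p>r/2$, such a gain exceeds $p/2$. So after the context step of the fifth round, $|P|\ge b_s-r/4$ or $|w|\ge2p$. By Lemma~\ref{lem:period}(b), this round ends with $|P|\ge b_s-r/4$ in both cases.

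Position $|P|$ now lies in the block of $b_s$ or in the preceding one. By (ii), applied to the block of $b_s$, the sixth round passes $b_s$.
\end{proof}

\paragraph*{The cost of all phases}
A phase is expensive only if it meets bad blocks for many values of $r$. Lemma~\ref{lem:blocks} limits how often this can happen.

\begin{lemma}\label{lem:total}
We have $\sum_sc_s=O(\gamma\log n)$.
\end{lemma}
\begin{proof}
Phases $1$ and $z$ cost $O(\log n)$ by Lemma~\ref{lem:crude}. Let $1<s<z$. In this proof, powers of two may have negative exponents. Let $\rho_s$ be the largest power of two such that $\rho_s\le\mu_s$ and $W_T(U_s)\le\rho_s^{-3}$. Then $U_s\in\R_r$ for all $r\le\rho_s$, and
\begin{equation}\label{eq:rho}
\log(\mu_s/\rho_s)\le1+\tfrac13\log\max\{1,\mu_s^3W_T(U_s)\}\le1+\mu_s^3W_T(U_s).
\end{equation}
Let $f_s$ count the powers of two $r\in[1/n,\rho_s]$ for which $b_{s-1}$ or $b_s$ lies in a bad $\R_r$-block. We claim that
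\begin{equation}\label{eq:cs}
c_s=O\big(\log(L_s/\mu_s)+\log(\mu_s/\rho_s)+f_s\big).
\end{equation}
If some power of two in this range is not counted, the largest such $r$ has $\log(\rho_s/r)\le f_s$, and Lemma~\ref{lem:fine} gives~\eqref{eq:cs}. Otherwise $f_s\ge\log(n\rho_s)$. Then $\log n\le\log(L_s/\rho_s)+f_s$, and Lemma~\ref{lem:crude} gives~\eqref{eq:cs}.

The first term of~\eqref{eq:cs} is at most $2+|\log(\ell_s/\ell_{s-1})|+|\log(\ell_{s+1}/\ell_s)|$, so it sums to $O(\gamma\log n)$ by Lemma~\ref{lem:lengths}. The second term sums to $O(\gamma\log n)$ by~\eqref{eq:rho} and Lemma~\ref{lem:weights}.

For the third term, fix one of the $O(\log n)$ powers of two $r\in[1/n,n]$. If $r$ is counted in $f_s$, then the interval $[b_{s-2}+1,b_{s+1}]$, which spells $U_s$, meets a bad $\R_r$-block. Since $U_s\in\R_r$, it cannot lie strictly inside that block. So it contains the first or the last position of the block. A position belongs to at most three of these intervals. By Lemma~\ref{lem:blocks}, $r$ is therefore counted for $O(\gamma)$ values of $s$. Hence $\sum_sf_s=O(\gamma\log n)$.
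\end{proof}

\paragraph*{Extending in both directions}
We find a letter of $S$ with at most $\sigma$ queries and run the procedure from it. The result $T$ has no right extension, so it occurs in $S$ only as a suffix. We then run the procedure for the hidden string $S^R$, starting from $T^R$ and reversing every query. Since $T^R$ occurs in $S^R$ only as a prefix, the result is $S^R$.

Lemma~\ref{lem:total} holds for any starting substring, and $S^R$ has the same $\gamma$ as $S$. The number of queries is thus $O(\sigma+\frac\sigma{\log\sigma}\gamma\log n)=O(Q)$.

\paragraph*{Running time}
As in~\cite{FPV21}, we maintain the suffix tree of $P$ with Ukkonen's algorithm~\cite{Ukk95}, in $O(n\log\sigma)$ total time and linear space. With its leaf edges left unbounded, this tree is the compacted open trie.

Ukkonen's algorithm also maintains the length $\lambda$ of the longest repeated suffix of $P$. An appended letter joins the last phrase exactly when the extended phrase has length at most $\lambda$. The smallest period of that phrase comes from its border array~\cite{KMP77}, computed online and restarted at each phrase.

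The weight of an edge is the sum of $\omega$ over the depths it spans. It changes only when the edge is split. By Lemma~\ref{lem:crude} we always have $D=n^{O(1)}$. A dummy node at depth $d$ has a subtree of weight $O(d^{-3})$, so the searches visit only depths $n^{O(1)}$. All weights involved are therefore multiples of $1/(7\cdot16^J)$ for some $J=O(\log n)$, and fit in $O(1)$ words. The sum of $\omega$ over a range of depths has a closed form.

We store the Euler tour of the tree in a balanced search tree~\cite{HK99}, augmented with sums of edge weights and minima of string depths. Each of the following takes $O(\log n)$ time:
\begin{itemize}
\item adding a leaf, splitting an edge, and removing or restoring a subtree;
\item computing the weight of the subtree of an explicit or implicit node;
\item finding the ancestor of a node at a given string depth;
\item finding the edge at which the cumulative weight, in preorder, first exceeds a given value.
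\end{itemize}
The updates made by Ukkonen's algorithm thus take $O(n\log n)$ time. The splits and deletions made during a search are undone when it ends.

A suffix of $P$ starting at $j\le|P|-\lambda$ is found on the edge into leaf $j$. For larger $j$, take a leaf $j_0$ below the longest repeated suffix, using one stored leaf pointer per node. The string $P[j_0..|P|]$ has period $p=|P|-\lambda+1-j_0$. Subtract from $j$ the least multiple of $p$ that makes it at most $|P|-\lambda$. The suffix is an ancestor of the leaf so obtained. Hence we can evaluate $W_P$ on any suffix in $O(\log n)$ time. By Lemma~\ref{lem:mono}, binary search finds the context $x$ in $O(\log^2n)$ time.

In an iteration of Lemma~\ref{lem:search}, take the edge at which the cumulative weight below $v$ first exceeds $M/2$. Subtrees are contiguous in preorder, so every node whose subtree weighs more than $M/2$ lies on this edge or above it. We find $u$ by binary search on the depth in $O(\log^2n)$ time. We then weigh and sort its children in $O(\sigma\log n)$ time.

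By Lemma~\ref{lem:total}, there are $O(\gamma\log n)$ rounds and search iterations in total. They take $O(\gamma(\sigma+\log n)\log^2n)\subseteq O(Q\log^2n)$ time, and all structures take linear space. This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusions and future work}

For $2\le\sigma\le n$ and $\sigma\le h\le n/(5\log_\sigma n)$, the deterministic query complexity of reconstructing strings of length at most $n$ with an attractor of size at most $h$ is $\Theta(\sigma h\log_\sigma n)$. One algorithm attains this bound for all $h$ and $n$ without knowing either.

It remains open whether the time can be lowered to $O(n\log n+Q)$, and whether the algorithm can work in compressed space. Our lower bound also concerns a class of strings, and some members of the class are easier. For example, the run-length bound of~\cite{FPV21} can be smaller than $Q$. It would be interesting to find an efficient algorithm governed by a single measure that accounts for both bounds.

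\end{document}
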